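# SHARP LOCALIZATION FOR THE GENERALIZED WEBER PROBLEM UNDER ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *In the planar Weber problem with demand region D and facility shape F, the set* conv(D − F) *is known to contain an optimal solution for every norm. We determine exactly the set H of points that are optimal for some norm: they are the points lying on two halving lines of the distribution of demand minus facility. If this distribution has connected support, H is the smallest set containing an optimal solution for every norm. For a point facility and uniform demand on a convex body D, the area of H is at most (3/4) ln 2 − 1/2 = 0.01986… times that of D, with equality only for triangles. If the distribution has a log-concave density, which covers uniform demand and facility on convex bodies, then every half-plane that meets H has probability at least 1/4, and this is best possible. In that case H occupies less than 1/13 of the area of D − F.*

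Keywords: Location theory, dominant sets, halving lines, regional facilities.

## 1. INTRODUCTION

The norm used in a continuous location model is only an approximation to real travel distances. It is therefore useful to know where the optimal facility can lie before the norm has been chosen.

The classical answer is the hull property of Wendell and Hurter [18]: for any norm in the plane, the Weber problem has a solution in the convex hull of the demand points. Carrizosa, Conde, Muñoz-Márquez and Puerto [5, Theorem 3.3] extend it to a random demand in a region $D$ and a facility with shape $F$, obtaining the set $\operatorname{conv}(D-F)$. They list further localization results and a geometrical characterization of the solutions among their open questions. Durier [7] and, recently, Moran, Shlimovich and Yehudayoff [13] show that in higher dimensions only Euclidean norms have the hull property. Drezner and Goldman [6] and Durier and Michelot [8] study smallest dominant sets when the norm is fixed and the weights vary. Plastria [15] gives solutions valid for every planar norm when there are four equally weighted demand points.

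Here the distributions are fixed and the norm varies. For general distributions we know of no earlier improvement on the convex hull in this setting. We replace the hull by the exact set $H$ of possible optima, and we show that $H$ is very small under natural convexity assumptions. In particular, for a point facility and uniform demand on a convex body, more than 98% of the hull can be discarded for all norms at once, and we find the optimal constant.

The set $H$ is described by halving lines, which have their own literature. Figures bounded by such lines occur in spatial voting theory, in Schofield's "heart" [17]. Persson [14] and Fechtor-Pradines [10] study the lines bisecting the area of a region, and [10] relates the area of the region to that of their envelope. The value $\frac34\ln2-\frac12$ for the triangle is classical. The guess that the triangle is extremal is not ours either (as we recall, it is put forward in [10]), but we know of no earlier proof.

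The paper is organized as follows. Section 2 contains the model. In Section 3 we characterize $H$ and bound its probability by an integral. Section 4 gives the sharp area bound for uniform convex demand, and Section 5 deals with regional facilities and log-concave distributions. Section 6 states what remains open.

## 2. FORMULATION AND NOTATION

Let $P$ and $Q$ be probability measures on compact sets $D,F\subset\mathbb R^2$, and let $\gamma$ be a (symmetric) norm. Denote by $\mu$ the distribution of $d-f$, where $d$ and $f$ are independent with distributions $P$ and $Q$. The Generalized Weber problem of [5] is

$$\min_{x\in\mathbb R^2}\ \nu(x)=\int_F\int_D\gamma(x+f-d)\,dP(d)\,dQ(f)=\int\gamma(x-z)\,d\mu(z).\tag{1}$$

It has an optimal solution, since $\nu$ is continuous and coercive. The support of $\mu$ is $K=\operatorname{supp}P-\operatorname{supp}Q\subset D-F$. A set is called *universally dominant* if it contains an optimal solution to Problem 1 for every norm.

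A line is *halving* if both closed half-planes that it bounds have $\mu$-measure at least $1/2$. Define

$$H=\{x\in\mathbb R^2:\ x\text{ lies on at least two distinct halving lines}\}.$$

We write $|A|$ for the area of $A$, and

$$n_\theta=(\cos\theta,\sin\theta),\qquad e_\theta=(-\sin\theta,\cos\theta),\qquad \kappa=\tfrac34\ln2-\tfrac12 .$$

A convex body is a compact convex set with nonempty interior. The closed coordinate quadrants, in the usual order, are $C_1,\dots,C_4$.

The quantitative results need the following assumption.

**(LC)** The measure $\mu$ has a log-concave density $g$.

Under (LC), $K$ is a convex body, and $g$ is bounded, continuous off $\partial K$ and positive on $\operatorname{int}K$. Marginals and convolutions of log-concave functions are log-concave [16]. Hence (LC) holds if $P$ has a log-concave density and $Q$ either has one or is a point mass. This includes uniform distributions on any two convex bodies $D$ and $F$.

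Models are named as in [5], by listing the facility measure, the demand measure, the number of facilities, the facility type, the demand set and the distance. In the first two fields, $D$ stands for deterministic and $U$ for uniform, and we add $LC$ for log-concave.

## 3. PROPERTIES

We begin with arbitrary $P$ and $Q$. Every centrally symmetric planar convex body is a zonoid [2]. Equivalently, for every norm on $\mathbb R^2$ there is a finite nonnegative measure $\rho$ on the angles modulo $\pi$ such that $\gamma(z)=\int|\langle z,n_\theta\rangle|\,d\rho(\theta)$. Therefore

$$\nu(x)=\int\psi_\theta(\langle x,n_\theta\rangle)\,d\rho(\theta),\qquad\text{where }\ \psi_\theta(s)=\int|s-\langle z,n_\theta\rangle|\,d\mu(z).\tag{2}$$

**THEOREM 3.1:** *A point is an optimal solution to Problem* 1 *for some norm if and only if it belongs to $H$.*

*Proof:* Let $x$ lie on distinct halving lines with normals $n_\alpha$ and $n_\beta$. The medians of $\langle z,n_\theta\rangle$ minimize $\psi_\theta$. Hence $x$ is optimal for the norm $|\langle\cdot,n_\alpha\rangle|+|\langle\cdot,n_\beta\rangle|$.

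Now let $x\notin H$. Choose $\alpha$ such that no line through $x$ with normal $n_\theta$, $\theta\in J=(\alpha,\alpha+\pi)$, is halving. For each $\theta\in J$ there is exactly one sign $\varepsilon\in\{-1,1\}$ with

$$\mu\{z:\varepsilon\langle z-x,n_\theta\rangle>0\}>1/2 .$$

For fixed $\varepsilon$ this is an open condition on $\theta$, by Fatou's lemma. As $J$ is connected, $\varepsilon$ is constant on $J$.

Put $v=\varepsilon e_\alpha$, so that $\langle v,n_\theta\rangle=\varepsilon\sin(\theta-\alpha)$. For any norm, (2) and dominated convergence give the one-sided directional derivative

$$\nu'(x;v)=\int_J\sin(\theta-\alpha)\,\bigl(1-2\mu\{z:\varepsilon\langle z-x,n_\theta\rangle>0\}\bigr)\,d\rho(\theta).$$

The integrand is negative, and $\rho(J)>0$ because $\gamma(v)>0$. So $x$ is not optimal. □

The next result requires neither strict convexity of the norm nor absolute continuity.

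**THEOREM 3.2:** *If $K$ is connected, Problem* 1 *has exactly one optimal solution for each norm. Consequently a set is universally dominant if and only if it contains $H$. In particular $H\subset\operatorname{conv}(D-F)$.*

*Proof:* By [5, Theorem 3.3], applied to the demand set $K$ and a point facility, there is an optimal $x\in\operatorname{conv}K$. Let $y$ be optimal too. Then $\nu$ is constant on $[x,y]$. Hence, for $\rho$-almost every $\theta$, the convex function $\psi_\theta$ is affine between $s=\langle x,n_\theta\rangle$ and $t=\langle y,n_\theta\rangle$.

The measure $\psi_\theta''$ is twice the distribution of $\langle z,n_\theta\rangle$. Its support is an interval, which contains $s$ and misses the open interval between $s$ and $t$. It follows that $\psi_\theta(t)-\psi_\theta(s)=|t-s|$. Integration gives $0=\nu(y)-\nu(x)=\gamma(y-x)$, so $y=x$. The other assertions follow from Theorem 3.1. □

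Some assumption is needed for $H$ to be small. If $\mu$ gives mass $1/3$ to each vertex of a triangle, then every line joining a vertex to an interior point is halving, and $H$ contains the whole interior.

The restriction to the plane is also essential. Halving hyperplanes and universally dominant sets are defined in $\mathbb R^k$ in the same way.

**PROPERTY 3.1:** *Let $\mu$ have compact connected support in $\mathbb R^k$, $k\ge3$. If there is a bounded universally dominant set, then all halving hyperplanes have a common point.*

*Proof:* For each $w\in\mathbb R^k$ the variable $\langle z,w\rangle$ has a unique median $m(w)$. The function $m$ is continuous, and $m(tw)=tm(w)$ for all real $t$. For a basis $w_1,\dots,w_k$, the only optimal point for the norm $\sum_i|\langle\cdot,w_i\rangle|$ is given by $\langle x,w_i\rangle=m(w_i)$. If all these points satisfy $\|x\|_2\le R$, then

$$|m(w_3)-m(w_1)-m(w_2)|\le R\,\|w_3-w_1-w_2\|_2$$

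for all independent $w_1,w_2,w_3$. Letting $w_3\to w_1+w_2$ shows that $m$ is additive. Thus $m=\langle c,\cdot\rangle$ for some $c$, and $c$ lies on all halving hyperplanes. □

In the remainder of this section we work in the plane and assume (LC). There is then exactly one halving line with normal $n_\theta$, and it meets $\operatorname{int}K$. We write

$$L_\theta=\{z:\langle z,n_\theta\rangle=m(\theta)\},\qquad S_\theta=\{z:\langle z,n_\theta\rangle\ge m(\theta)\},$$

and note that $m(\theta+\pi)=-m(\theta)$.

We shall use a formula for the mass swept by a moving line. Let $s$ be a $C^1$ function on $[\alpha,\beta]$. The map $(\theta,t)\mapsto s(\theta)n_\theta+te_\theta$ has absolute Jacobian $|t-s'(\theta)|$. The preimages of $z$ correspond to the zeros of

$$h_z(\theta)=\langle z,n_\theta\rangle-s(\theta),$$

and at such a zero $h_z'(\theta)=t-s'(\theta)$. The critical values of the map form a null set. So for almost every $z$ all zeros are simple and interior, and the signs of $h_z'$ at them add up to $\mathbf 1_{\{h_z(\beta)\ge0\}}-\mathbf 1_{\{h_z(\alpha)\ge0\}}$. The area formula (change of variables counted with multiplicity [9]) gives, for bounded Borel $\varphi$ with compact support,

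$$\int_{\{h_z(\beta)\ge0\}}\varphi\,dz-\int_{\{h_z(\alpha)\ge0\}}\varphi\,dz=\int_\alpha^\beta\!\!\int_{\mathbb R}(t-s'(\theta))\,\varphi(s(\theta)n_\theta+te_\theta)\,dt\,d\theta.\tag{3}$$

The first consequence is the classical fact that a halving line turns about the barycenter of its section.

**PROPERTY 3.2:** *The function $m$ is $C^1$. If $M_\theta=m(\theta)n_\theta+m'(\theta)e_\theta$ and $g_\theta(t)=g(M_\theta+te_\theta)$, then $\int t\,g_\theta(t)\,dt=0$.*

*Proof:* Let $G(\theta,s)=\mu\{z:\langle z,n_\theta\rangle\ge s\}$, and consider the pairs $(\theta,s)$ whose line meets $\operatorname{int}K$. Such a line meets $\partial K$ in two points, so the integrals below are continuous in $(\theta,s)$ by dominated convergence. By Fubini's theorem and by (3) with constant $s$,

$$\partial_sG=-\int g(sn_\theta+te_\theta)\,dt<0,\qquad \partial_\theta G=\int t\,g(sn_\theta+te_\theta)\,dt .$$

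Both assertions follow from the implicit function theorem applied to $G=1/2$. □

Define

$$\Phi_\theta(\xi)=\int_\xi^\infty t\,g_\theta(t)\,dt=-\int_{-\infty}^\xi t\,g_\theta(t)\,dt .$$

This function is continuous in $(\theta,\xi)$, and it is positive when $M_\theta+\xi e_\theta\in\operatorname{int}K$. For $\alpha<\theta<\alpha+\pi$ define $\xi_\alpha(\theta)$ and $u_\alpha(\theta)$ by

$$L_\alpha\cap L_\theta=\{M_\theta+\xi_\alpha(\theta)e_\theta\},\qquad u_\alpha(\theta)=2\mu(S_\theta\setminus S_\alpha).$$

The set $H$ consists of these crossing points, so it is $\sigma$-compact and hence measurable.

**PROPERTY 3.3:** *One has $H\subset\operatorname{int}K$. The function $u_\alpha$ increases strictly from $0$ to $1$, and*

$$u_\alpha'(\theta)=2\Phi_\theta(\xi_\alpha(\theta))>0.$$

*Proof:* Two halving lines determine four sectors, and opposite sectors have equal measure. Suppose that the crossing point is not in $\operatorname{int}K$. Then it lies on the boundary of a half-plane of measure zero, which contains one of the sectors. So two opposite open sectors miss $\operatorname{int}K$. This is impossible, because their closures cover both lines, and the lines meet $\operatorname{int}K$.

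Since $\langle e_\theta,n_\alpha\rangle<0$, the point $M_\theta+te_\theta$ lies outside $S_\alpha$ exactly when $t>\xi_\alpha(\theta)$. Formula (3) with $s=m$ and $\varphi=g\mathbf 1_{\mathbb R^2\setminus S_\alpha}$ now gives the derivative. The limits at $\alpha$ and $\alpha+\pi$ are immediate. □

The next property is the six-partition theorem of Buck and Buck [4]. We include the argument for measures.

**PROPERTY 3.4:** *There are angles $\alpha_0<\alpha_1<\alpha_2<\alpha_3=\alpha_0+\pi$ with $u_{\alpha_i}(\alpha_{i+1})=1/3$ for $i=0,1,2$.*

*Proof:* For each $\alpha$ let $\beta(\alpha)$ be the solution of $u_\alpha(\beta)=1/3$. It is continuous in $\alpha$, and $\beta(\alpha+\pi)=\beta(\alpha)+\pi$. The sector $S_\alpha\cap S_{\beta(\alpha)}$ has measure $1/3$ and its vertex is in $\operatorname{int}K$. Hence a unique ray from the vertex bisects its measure. Write the direction of this ray as $n_{\alpha+\omega(\alpha)}$, with $|\omega(\alpha)|<\pi/2$.

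The function $\omega$ is continuous and $2\pi$-periodic, so $\omega(\alpha)=\omega(\alpha+\pi)$ for some $\alpha$. The two corresponding rays form a line. Together with $L_\alpha$ and $L_{\beta(\alpha)}$ it cuts the plane into six sectors of measure $1/6$. All three lines are halving, and we take their normal angles in increasing order. □

Fix such angles, and abbreviate $u_i=u_{\alpha_i}$ and $\xi_i=\xi_{\alpha_i}$.

**THEOREM 3.3:** *Under* (LC),

$$1+2\mu(H)\le\sum_{i=0}^2\int_{\alpha_i}^{\alpha_{i+1}}\frac{\Phi_\theta(0)}{\Phi_\theta(\xi_i(\theta))}\,u_i'(\theta)\,d\theta.\tag{4}$$

*Proof:* Let $N(z)$ be the number of halving lines through $z$. It is the number of zeros in $[\alpha_0,\alpha_3)$ of $h_z(\theta)=\langle z,n_\theta\rangle-m(\theta)$. As $h_z(\alpha_3)=-h_z(\alpha_0)$, this number is odd for almost every $z$. Thus $N\ge1+2\cdot\mathbf 1_H$ almost everywhere. By the area formula,

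$$1+2\mu(H)\le\int Ng\,dz=\int_{\alpha_0}^{\alpha_3}\!\!\int|t|\,g_\theta(t)\,dt\,d\theta=2\int_{\alpha_0}^{\alpha_3}\Phi_\theta(0)\,d\theta .$$

By Property 3.3 the last expression is the right side of (4). □

It remains to bound the quotient in (4) by a function of $u_i$ alone. This is done in the next two sections.

## 4. THE $D/U/1/x/D_{\rm Convex}/\gamma$ MODEL

In this section $F=\{0\}$ and $P$ is uniform on a convex body $D$, so that $K=D$ and $M_\theta$ is the midpoint of the chord $D\cap L_\theta$. We first prove two facts about convex bodies. They use the familiar device of replacing part of a body by a triangle of the same area, as in [11].

**PROPERTY 4.1:** *Let $B$ be a convex body with $0\in\operatorname{int}B$ and $(p,0)\in\partial B$, $p>0$. Put $b=|B\cap C_1|$. Then*

$$\frac xp+\frac{py}{2b}\le1\qquad\text{for all }(x,y)\in B\setminus\operatorname{int}C_1 .$$

*Proof:* Suppose that $(x,y)\in B\setminus\operatorname{int}C_1$ violates the inequality.

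If $y>0$, then $x\le0$, and the segment from $(x,y)$ to $(p,0)$ meets the vertical axis above $(0,2b)$. So $B\cap C_1$ contains a triangle of area greater than $b$, a contradiction.

If $y\le0$, take a supporting line of $B$ at $(p,0)$, so that $x'/p+ky'\le1$ for all $(x',y')\in B$. Then $(p/(2b)-k)y>0$, whence $k>p/(2b)$. This gives $|B\cap C_1|\le p/(2k)<b$, again a contradiction. □

The following inequality is the main step. It says that a halving chord is crossed near its midpoint by any other halving chord with which it encloses a small sector.

**PROPERTY 4.2:** *Let two distinct lines bisect the area of a convex body $B$. Suppose that their crossing point divides one of the two chords into parts of lengths $p$ and $q$, and let $b$ be the area of $B$ in any one of the four sectors. Then*

$$\frac{|p-q|}{p+q}\le\frac{2b}{|B|}.$$

*If equality holds, one of the two halves into which that chord divides $B$ is a triangle.*

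*Proof:* The crossing point is interior by Property 3.3, so $b>0$ and we may assume $p>q$. The statement is affinely invariant, and opposite sectors have equal area. Hence we may assume that the lines are the coordinate axes, that the chord is $[-q,p]\times\{0\}$, and that $|B\cap C_1|=|B\cap C_3|=b$.

Property 4.1, applied to $B$ and to $-B$, shows that $B\cap C_2$ is contained in

$$\Delta=\Bigl\{(x,y):\ y\ge0,\ \ -q-\frac{q^2y}{2b}\le x\le p-\frac{p^2y}{2b}\Bigr\}.$$

This is a triangle with the chord as its base and with apex $(-pq,\,2b)/(p-q)\in C_2$. Moreover $|\Delta\cap C_1|=b$. Therefore

$$\frac{|B|}2=b+|B\cap C_2|\le|\Delta|=\frac{b\,(p+q)}{p-q},$$

which is the inequality.

If equality holds, then $B\cap C_2=\Delta\cap C_2$. So $B$ contains both the apex and the base of $\Delta$. The upper half of $B$ then contains $\Delta$ and has the same area, and thus equals $\Delta$. □

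*Example 4.1:* Let $D$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The lines $x/s+2sy=1$, $1/2\le s\le1$, are halving. Those with parameters $s<t$ meet at

$$(x,y)=\Bigl(\frac{st}{s+t},\ \frac1{2(s+t)}\Bigr).\tag{5}$$

This parametrization is injective, and the points (5) fill a subset of $H$ of area

$$\int_{1/2}^1\int_{1/2}^t\frac{t-s}{2(s+t)^3}\,ds\,dt=\frac{\ln2}8-\frac1{12}=\frac\kappa3\,|D| .$$

The polynomial $2y\lambda^2-\lambda+x$ has roots $s$ and $t$, so it is nonnegative at $\lambda=1/2$ and at $\lambda=1$. This means that $1-x-y$ is the smallest barycentric coordinate of the point (5). Hence the three subsets obtained from the three vertices overlap only in null sets, and $|H|\ge\kappa|D|$. By affine invariance the same holds for every triangle.

**THEOREM 4.1:** *For a point facility and uniform demand on a convex body $D\subset\mathbb R^2$, the set of points that are optimal for some norm satisfies*

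$$|H|\le\Bigl(\frac34\ln2-\frac12\Bigr)|D|.$$

*Equality holds if and only if $D$ is a triangle.*

*Proof:* Let $2r_\theta$ be the length of $D\cap L_\theta$. For $|\xi|\le r_\theta$ one has $\Phi_\theta(\xi)=(r_\theta^2-\xi^2)/(2|D|)$. The line $L_{\alpha_i}$ divides this chord into parts of lengths $r_\theta\pm\xi_i(\theta)$. So Property 4.2 gives

$$|\xi_i(\theta)|/r_\theta\le u_i(\theta).\tag{6}$$

The quotient in (4) is therefore at most $1/(1-u_i(\theta)^2)$, and

$$1+2\frac{|H|}{|D|}\le3\int_0^{1/3}\frac{du}{1-u^2}=\frac32\ln2 .$$

This proves the bound. By Example 4.1, triangles attain it.

Conversely, suppose that equality holds. By continuity, (6) is an equality throughout each interval $(\alpha_i,\alpha_{i+1})$. Let $\Theta$ be the set of $\theta\in\mathbb R$ for which $D\cap S_\theta$ is a triangle. It is closed, because $D\cap S_\theta$ varies continuously and has constant positive area. By Property 4.2 the set $\Theta\cup(\Theta+\pi)$ is dense, so it equals $\mathbb R$. By connectedness, $\Theta$ and $\Theta+\pi$ have a common point $\theta$.

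Thus $D$ is the union of two triangles with common side $D\cap L_\theta$. If $D$ is not a triangle, it is a quadrilateral with this chord as a diagonal. A nearby halving line crosses the diagonal at an interior point, by Property 3.3, and still strictly separates the other two vertices. It therefore cuts $D$ into two quadrilaterals. This contradicts $\Theta\cup(\Theta+\pi)=\mathbb R$. □

## 5. THE $LC/LC/1/F/D/\gamma$ MODEL

When the facility is a region, $\mu$ is in general not uniform, even if $P$ and $Q$ are. In this section we assume only (LC).

The link with Section 4 is a theorem of Ball [1]; see [3, Section 2.5] for densities that are not even. It states that, for $x\in\operatorname{int}K$, the star-shaped set $B_x$ whose radius from $x$ in the unit direction $w$ is

$$\Bigl(2\int_0^\infty r\,g(x+rw)\,dr\Bigr)^{1/2}\tag{7}$$

is a convex body. Polar coordinates show that

$$|B_x\cap C|=\mu(C)\quad\text{for every sector $C$ with vertex $x$.}\tag{8}$$

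Our first result bounds the half-plane depth of every optimal solution.

**THEOREM 5.1:** *Assume* (LC). *If a closed half-plane $S$ contains an optimal solution to Problem* 1 *for some norm, then $\mu(S)\ge1/4$. The constant cannot be increased.*

*Proof:* Let $x^*\in H\cap S$. After shrinking $S$ we may assume that $x^*$ is on its boundary. By (8) we may replace $\mu$ by the uniform measure on $B_{x^*}$. So assume that $\mu$ is uniform on $K$.

We first show that every half-plane containing a midpoint $M_\theta$ has measure at least $1/4$. It is enough to treat half-planes bounded by a line through $M_\theta$ other than $L_\theta$. Choose affine coordinates in which $|K|=1$, the chord $K\cap L_\theta$ is $[-1,1]\times\{0\}$, and the half-plane is $C_1\cup C_4$. Put $b=|K\cap C_1|$ and $c=|K\cap C_4|$, and suppose that $b+c<1/4$.

A supporting line at $(-1,0)$ gives $x\ge-1+ky$ on $K$, for some $k$. One has $k<1/(2b)$, since otherwise $1/2-b=|K\cap C_2|\le1/(2k)\le b$. Hence the set

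$$\{(x,y):\ y\ge0,\ -1+ky\le x\le1-y/(2b)\}$$

meets $C_1$ in a triangle of area $b$. It also contains $K\cap C_2$, by Property 4.1, so its area is at least $1/2$. When $k+1/(2b)>0$, this area equals $2/(k+1/(2b))$. In all cases, then,

$$k+\frac1{2b}\le4,\qquad\text{and by reflection}\qquad-k+\frac1{2c}\le4 .$$

Adding gives $1/b+1/c\le16$. But $1/b+1/c\ge4/(b+c)>16$, a contradiction.

It remains to show that $S$ contains some $M_\theta$. Write $S=\{z:\langle z-x^*,v\rangle\le0\}$, and suppose that $\langle M_\theta-x^*,v\rangle>0$ for all $\theta$. Let $h(\theta)=m(\theta)-\langle x^*,n_\theta\rangle$. At a zero of $h$ one has $M_\theta-x^*=h'(\theta)e_\theta$, so that

$$h'(\theta)\,\langle e_\theta,v\rangle>0 .$$

Take an open interval of length $\pi$ on which $\langle e_\theta,v\rangle>0$. Then $h$ does not vanish at its ends, and $h'>0$ at every zero inside it. Hence $h$ has at most one zero there, contrary to $x^*\in H$.

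Finally, in Example 4.1 the points (5) tend to $(1/2,1/4)$ as $s,t\to1$, and the half-plane $\{x\ge1/2\}$ has measure $1/4$. So the constant is best possible. □

To estimate the size of $H$ we need a one-dimensional inequality. Fix $\theta$ and put

$$A_+(s)=\int_s^\infty(t-s)\,g_\theta(t)\,dt,\qquad A_-(s)=\int_{-\infty}^s(s-t)\,g_\theta(t)\,dt .$$

**PROPERTY 5.1:** *If $M_\theta+\xi e_\theta\in\operatorname{int}K$, then*

$$\ln\frac{\Phi_\theta(0)}{\Phi_\theta(\xi)}\le\frac18\Bigl(\ln\frac{A_+(\xi)}{A_-(\xi)}\Bigr)^2 .$$

*Proof:* The functions $A_\pm$ are differentiable, with $A_+'\le0\le A_-'$. They are log-concave, being convolutions of log-concave functions. By Property 3.2, for both signs,

$$\Phi_\theta(0)=A_\pm(0),\qquad\Phi_\theta(\xi)=A_\pm(\xi)-\xi A_\pm'(\xi).$$

Put $a_\pm=\Phi_\theta(\xi)/A_\pm(\xi)>0$. The tangent line to $\ln A_\pm$ at $\xi$ gives $A_\pm(0)\le A_\pm(\xi)\exp(a_\pm-1)$. That is,

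$$\ln\frac{\Phi_\theta(0)}{\Phi_\theta(\xi)}\le a_\pm-1-\ln a_\pm .\tag{9}$$

The signs of $A_\pm'$ show that $1$ lies between $a_+$ and $a_-$. So there is a random variable $X$ with values in $\{\ln a_+,\ln a_-\}$ and $\mathrm E\,e^X=1$. Averaging (9) bounds its left side by $-\mathrm EX$.

Hoeffding's lemma [12] states that $\ln\mathrm E\,e^X\le\mathrm EX+\ell^2/8$ when $X$ takes its values in an interval of length $\ell$. Here $\ell=|\ln(A_+(\xi)/A_-(\xi))|$, so $-\mathrm EX\le\ell^2/8$, as required. □

**THEOREM 5.2:** *Under* (LC), *the set of points that are optimal for some norm satisfies*

$$\mu(H)<0.043\qquad\text{and}\qquad|H|<\frac{|K|}{13}\le\frac{|D-F|}{13}.$$

*Proof:* Let $\alpha_i<\theta<\alpha_{i+1}$, and write $\xi=\xi_i(\theta)$, $u=u_i(\theta)<1/3$ and $x=M_\theta+\xi e_\theta$. By (8), the body $B_x$ has area $1$, both $L_{\alpha_i}$ and $L_\theta$ bisect it, and one of the sectors has area $u/2$. By (7), $x$ divides the chord $B_x\cap L_\theta$ into parts of lengths $\sqrt{2A_\pm(\xi)}$. Property 4.2 yields

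$$\Bigl|\ln\frac{A_+(\xi)}{A_-(\xi)}\Bigr|\le4\operatorname{artanh}u\le\frac{4u}{\sqrt{1-u^2}} .$$

Property 5.1 then gives

$$\frac{\Phi_\theta(0)}{\Phi_\theta(\xi)}\le\exp\frac{2u^2}{1-u^2}\le\frac1{1-2u^2}.$$

The last step follows by comparing the power series of the logarithms, since $2\le2^j/j$ for all integers $j\ge1$. By Theorem 3.3,

$$1+2\mu(H)\le3\int_0^{1/3}\frac{du}{1-2u^2}=\sum_{j\ge0}\frac{(2/9)^j}{2j+1}\le1+\frac2{27}+\frac4{405}+\frac8{3969}<1.086 .$$

This is the first assertion.

For the second we show that $g(x)|K|>0.586$ at each $x\in H$. Since $x\in\operatorname{int}K$, there is a vector $w$ with $g(z)\le g(x)e^{\langle w,z-x\rangle}$ for all $z$. Let $V=\langle w,x-Z\rangle$, where $Z$ has distribution $\mu$. Then

$$\mathrm E\,e^V\le g(x)|K| .$$

If $w=0$, the claim follows. Otherwise the distribution function of $V$ is continuous and log-concave, and its value at $0$ lies in $[1/4,3/4]$ by Theorem 5.1. It is therefore at most $\min\{1,\frac34e^{ks}\}$ at each $s$, for some $k>0$.

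This majorant is the distribution function of $(a-Y)/k$, where $a=\ln(4/3)$ and $Y$ is exponential with mean $1$. Using $e^y\ge ey$ with $y=a(1+1/k)$, we obtain

$$g(x)|K|\ge\mathrm E\,e^{(a-Y)/k}=\frac{e^{a/k}}{1+1/k}\ge a\,e^{1-a}>0.586 .$$

Hence $|H|\le\mu(H)|K|/0.586<|K|/13$. □

## 6. CONCLUDING REMARKS

The planar points that solve the Generalized Weber problem for some norm are exactly the crossing points of the halving lines of $\mu$. When $\mu$ has connected support, no localization valid for all norms can be smaller. For a point facility and uniform convex demand, these points fill at most the fraction $\kappa$ of the hull, and only triangles attain this value.

For log-concave distributions the depth bound $1/4$ is optimal, but we do not claim this for the constants of Theorem 5.2. Under (LC), the best constant $c$ in $|H|\le c\,|K|$ lies between $\kappa$ and $1/13$, and we have not determined whether it equals $\kappa$. Asymmetric gauges are not covered, because the representation (2) requires symmetry.
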